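\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cB{\mathcal{B}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\veps{\varepsilon}
\def\vrho{\varrho}
\def\vphi{\varphi}
\def\tphi{\widetilde{\phi}}
\def\tpsi{\widetilde{\psi}}
\def\tP{\widetilde{P}}
\def\tJ{\widetilde{J}}
\newcommand{\dv}[1]{\,{\mathrm d}#1}
\newcommand{\dual}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{remarks}[proposition]{Remarks}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Discrete transport with nonsmooth costs]{Second-order error bounds
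for discretized optimal transport with nonsmooth costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{65K10, 49M25, 49Q22, 90C08}
\begin{abstract}
The error bounds available for linear programs that approximate optimal
transport on meshes of size $h$ are limited by the smoothness of the cost.
For $|x-y|^p$ with $1\le p<2$ they are of order $h^p$. We obtain higher
orders for densities of bounded variation, in every dimension and without
regularity assumptions on transport maps. The standard nodal
discretization converges quadratically for the Monge cost $|x-y|$, and for
$1<p<2$ we determine its order in terms of the separation of the two
densities. A second linear program with comparable numbers of unknowns and
constraints converges quadratically for every cost that is a convex
function of $x-y$. Examples show that the exponents are optimal and that
some assumption on the marginals is needed even for smooth costs.
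\end{abstract}
\keywords{Optimal transport, Monge cost, error bounds, bounded variation,
linear programming}
\maketitle

\section{Introduction}
An {\em optimal transport problem} asks for the cheapest way of rearranging
a probability measure $\mu$ on $\R^d$ into another one, $\nu$, when moving
a unit mass from $x$ to $y$ costs $c(x,y)$. Distributing both measures to
the nodes of triangulations of mesh-size $h$ turns this into a finite
linear program. Bartels and Hertzog~\cite[Proposition~3.1]{BH17} do this
with the adjoint of nodal interpolation and state that the optimal cost
changes by $O(h^{1+\alpha})$ if $c\in C^{1,\alpha}$. For the costs
$c_p(x,y)=|x-y|^p/p$ with $1\le p<2$ this is the order $h^p$. In particular,
only linear convergence is predicted for the {\em Monge cost} $c_1$. The
aim of this article is to reach quadratic convergence for such costs.

The estimate of~\cite{BH17} first needs a correction. Its upper bound for
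the discrete cost is valid, but the lower bound uses a comparison measure
that need not be nonnegative. Example~\ref{ex_sing} shows that for singular
marginals the error can be of order $h$ even for the quadratic cost. In
Proposition~\ref{prop_loc} we prove a two-sided estimate that accounts for
the regularity of the marginals. It also replaces the H\"older norm of $c$
by a local quantity that is averaged with respect to an optimal plan.

For $c_p$ this average is governed by the mass that travels only a short
distance, and we show how the data control this mass. The result for the
Monge cost, with optimal value $J_1$ and densities $f$ and $g$, is
\[
\big|J_1(\mu_h,\nu_h)-J_1(\mu,\nu)\big| \le C_d\, h^2\, |D(f-g)|(\R^d),
\]
cf.~Proposition~\ref{prop_monge}. It holds on an arbitrary triangulation
used for both marginals, and the constant depends only on the dimension.
For $1<p<2$ we obtain in Proposition~\ref{prop_sub} the exponent
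$\min\{2,p+\kappa/(\kappa+2)\}$, with a logarithmic factor in the borderline
case. Here $\kappa\ge0$ measures how little mass lies where $f$ and $g$
nearly agree. This exponent is sharp, so the nodal discretization is not
uniformly of second order when $1<p<2$.

The obstruction is that all displacements are differences of nodes. We
remove it with a linear program in which the displacements are adapted to
the cost and the marginals are prescribed through trigonometric moments.
Like the nodal program on a uniform mesh it has $O(h^{-d})$ constraints and
$O(h^{-2d})$ unknowns. By Proposition~\ref{prop_off} its error is $O(h^2)$
for all densities of bounded variation and all costs that are convex
functions of $x-y$, or differences of such functions.

Earlier rates beyond the linear one rely on smooth costs, separated
supports, or one space dimension. For the quadratic cost on Cartesian grids,
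Jacobs and Phillips~\cite{JP26} prove the order $h^{1+\alpha}$ for positive
$\alpha$-H\"older densities on a cube, $0<\alpha<1$. For $n$ random atoms
and $d\ge5$ the sharp rate for $c_p$ is $n^{-\min\{p,2\}/d}$,
cf.~\cite{CRLVP20,MNW21}. It improves to $n^{-2/d}$ if the marginals lie in
disjoint compact convex sets, where the singularity of the cost is not seen;
compare also~\cite[Remark~3.2]{BH17}. These sampling results exploit the
semiconcavity of dual solutions, as we do in localized form. Relaxing the
marginal conditions to finitely many moments is due to Alfonsi, Coyaud,
Ehrlacher, and Lombardi~\cite{ACEL21}, who obtain quadratic rates for $c_1$
and $c_2$ on an interval for sufficiently regular data. We refer
to~\cite{MN22,DNP26} for further moment methods. We are not aware of earlier
quadratic estimates for nonsmooth costs with overlapping marginals in
dimensions $d\ge2$.

The article is organized as follows. Section~\ref{sec_ot} fixes notation and
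collects known properties of optimal plans. Section~\ref{sec_err} contains
the error analysis of the nodal discretization. The linear program with
adapted displacements is constructed and analyzed in Section~\ref{sec_off}.
The examples of Section~\ref{sec_ex} address the optimality of the estimates.

\section{Discretized Optimal Transport}\label{sec_ot}
This section introduces the continuous and discrete problems together with
the facts about their solutions that we use. Throughout, $0<h\le1$, balls
are closed, and $C_d$ denotes constants that depend only on $d$.

\subsection{General formulation}
Let $\mu$ and $\nu$ be probability measures on compact sets
$X,Y\subset B_R\subset\R^d$, and let $c:\R^d\times\R^d\to\R$ be Lipschitz
continuous with constant $L$ in each variable. We write $J(\mu,\nu)$ for the
optimal value of
\[
(P)\quad\left\{\begin{array}{l}
\text{Minimize } \int c(x,y)\dv{\pi(x,y)}\\[1.5mm]
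\text{among measures $\pi\ge0$ with marginals $\mu$ and $\nu$,}
\end{array}\right.
\]
and $J_p(\mu,\nu)$ if $c=c_p$. To make $c_p$ globally Lipschitz continuous
we replace $t^p/p$ by its tangent for $t\ge 2R+2$. This affects neither the
continuous nor the discrete problems. The Kantorovich--Rubinstein formula
states that $J_1(\mu,\nu)=\|\mu-\nu\|_*$, where
$\|\vrho\|_*=\sup\{\dual{\vrho}{v}:\Lip(v)\le1\}$.

For functions we set $\tau_ev=v(\cdot+e)$ and
$\delta_e^2v=\tau_ev-2v+\tau_{-e}v$, and for finite signed measures
$\dual{\tau_e\vrho}{v}=\dual{\vrho}{\tau_{-e}v}$. With the total variation
norm $\|\cdot\|_\cM$ we measure regularity by
\[
m_h(\vrho)=\sup_{|e|\le h}\|\tau_e\vrho-\vrho\|_\cM .
\]
This quantity is at most $2\|\vrho\|_\cM$. It tends to zero with $h$ if
$\vrho$ has a density $f$, and
\[
m_h(\vrho)\le h\,V(f),\qquad V(f)=|Df|(\R^d),
\]
if $f\in BV(\R^d)$. Densities are always extended by zero. The identity
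$\dual{\vrho}{\delta_e^2v}=-\dual{\tau_e\vrho-\vrho}{\tau_ev-v}$ gives
\begin{equation}\label{eq_parts}
|\dual{\vrho}{\delta^2_ev}|\le \Lip(v)\,|e|\,\lceil |e|/h\rceil\,m_h(\vrho).
\end{equation}
For an even probability density $k$ with finite second moment we have
$k*v-v=\frac12\int k(e)\,\delta_e^2v\dv{e}$, and therefore
\begin{equation}\label{eq_moll}
|\dual{\vrho}{k*v-v}|\le\frac12\Lip(v)\,m_h(\vrho)
\int\Big(|e|+\frac{|e|^2}{h}\Big)k(e)\dv{e}.
\end{equation}
We fix a smooth even probability density $\rho_1$ supported in $B_1$ and set
$\rho_h=h^{-d}\rho_1(\cdot/h)$.

\subsection{Discretization}
Consider a triangulation whose simplices have diameter at most $h$, with
nodes $z$ and nodal basis functions $\vphi_z$. No shape regularity is
required. We set $\cI_hv=\sum_zv(z)\vphi_z$ on the triangulated set and, for
convenience, $\cI_hv=v$ outside of it. The only property of $\cI_h$ that
enters the error analysis is the following:
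\begin{equation}\label{eq_bary}
\begin{gathered}
\cI_hv(x)=\dual{\sigma_x}{v}\ \text{ for a probability measure $\sigma_x$}\\
\text{on $B_h(x)$ with barycentre $x$.}
\end{gathered}
\end{equation}
As in~\cite{BH17} we use the adjoint, given by
$\dual{\cI_h^*\vrho}{v}=\dual{\vrho}{\cI_hv}$, and set
$\mu_h=\cI_{X,h}^*\mu$ and $\nu_h=\cI_{Y,h}^*\nu$ for two such operators. In
the case of interest the triangulations, with nodes $(x_i)$ and $(y_j)$,
cover $X$ and $Y$. Then $J(\mu_h,\nu_h)$ is the value of
\[
(P_h)\quad\left\{\begin{array}{l}
\text{Minimize } \sum_{i,j}c(x_i,y_j)\,\pi_h^{ij}\\[1.5mm]
\text{subject to } \pi_h\ge0,\ \sum_j\pi_h^{ij}=\dual{\mu}{\vphi_{x_i}},\
\sum_i\pi_h^{ij}=\dual{\nu}{\vphi_{y_j}}.
\end{array}\right.
\]

\subsection{Optimality conditions}\label{ssec_opt}
By Kantorovich duality~\cite[Theorem~5.10]{Vil09} there are $L$-Lipschitz
multipliers $\phi,\psi:\R^d\to\R$ such that
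\[
G(x,y)=c(x,y)-\phi(x)-\psi(y)\ge0,\qquad
J(\mu,\nu)=\dual{\mu}{\phi}+\dual{\nu}{\psi},
\]
and $G$ vanishes on the support of every optimal plan. To have them defined
on all of $\R^d$ we start from a continuous optimal pair $(\phi_0,\psi_0)$
on $X\times Y$ and take
\[
\phi(x)=\min_{y\in Y}\big(c(x,y)-\psi_0(y)\big),\qquad
\psi(y)=\inf_{x\in\R^d}\big(c(x,y)-\phi(x)\big).
\]
Since $\psi\ge\psi_0$ on $Y$ and $G\ge0$, the first formula remains true with
$\psi$ in place of $\psi_0$.

\subsection{Transport maps}\label{ssec_maps}
Let $c=c_p$ with $1<p\le2$, let $\mu$ and $\nu$ have densities $f$ and $g$,
and let $\pi$ be optimal. We recall the structure of $\pi$
from~\cite{GM96} and~\cite[Section~6.2]{AGS08} in the form needed below.

If $\phi$ is differentiable at $x\in X$, there is exactly one $y=T(x)\in Y$
with $G(x,y)=0$. It is determined by
\[
\nabla\phi(x)=|z|^{p-2}z,\qquad z=x-T(x).
\]
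Hence $\pi=(\id\times T)_\#\mu$. By symmetry $\pi=(T'\times\id)_\#\nu$ for a
map $T'$, so that $T$ is injective outside a $\mu$-null set. The restriction
of $\pi$ to the diagonal has the equal marginal densities $f\,1_{\{T=\id\}}$
and $g\,1_{\{T'=\id\}}$, whence
\begin{equation}\label{eq_diag}
f=g\quad\text{$\mu$-almost everywhere on }\{T=\id\}.
\end{equation}

If $z\ne0$, then for $x'$ near $x$ the minimizers defining $\phi(x')$ are
near $T(x)$, so $\phi$ is semiconcave near $x$. By Alexandrov's
theorem~\cite[Theorem~14.25]{Vil09}, at almost every such $x$ the function
$\phi$ has a second-order Taylor expansion with Hessian $H$, and $H$ is the
derivative of $\nabla\phi$ along its domain of definition. Let $A$ be the
Hessian of $|z|^p/p$ at $z$. Then $Q=A-H$ is positive semidefinite, since $x$
minimizes $G(\cdot,T(x))$, and $DT=A^{-1}Q$.

The area formula~\cite[Section~5.5]{AGS08} states that
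\begin{equation}\label{eq_area}
\int_Eu(\Phi(x))\,|\det D\Phi(x)|\dv{x}=\int_{\Phi(E)}u\dv{y}
\end{equation}
for Borel functions $u\ge0$ and maps $\Phi$ that are injective and
approximately differentiable on a Borel set $E$. We apply it to $T$. It
follows that there is a Borel set $E\subset\{T\ne\id\}$, carrying all of the
$\mu$-mass of $\{T\neq\id\}$, on which the above expansions hold and
\begin{equation}\label{eq_jac}
DT=A^{-1}Q,\qquad \det DT=\frac{f}{g\circ T}\in(0,\infty).
\end{equation}
On $E$ the matrix $Q$ is thus positive definite. The eigenvalues
$\lambda_1,\dots,\lambda_d$ of $DT$ are those of $A^{-1/2}QA^{-1/2}$ and are
positive.

\section{Error analysis}\label{sec_err}
We first bound the error of $(P_h)$ by an integral with respect to an
optimal plan. We then estimate this integral in terms of the data for $p=1$
and for $1<p<2$.

\subsection{A localized estimate}
Define
\[
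\omega_h(x,y)=\sup_\sigma\,\dual{\sigma}{c}-c(x,y)\ \ge0,
\]
where $\sigma$ ranges over the probability measures on $B_h(x)\times B_h(y)$
with barycentre $(x,y)$, and
\[
\gamma_h=\sup_{x,y\in\R^d,\ |e|\le2h}
\big(c(x+e,y+e)-2c(x,y)+c(x-e,y-e)\big).
\]
We have $\gamma_h=0$ whenever $c$ depends only on $x-y$.

\begin{proposition}\label{prop_loc}
For every optimal plan $\pi$ of $(P)$ we have
\begin{align*}
J(\mu_h,\nu_h)-J(\mu,\nu)&\le\dual{\pi}{\omega_h},\\
J(\mu,\nu)-J(\mu_h,\nu_h)&\le C_d\Big(\dual{\pi}{\omega_h}
+Lh\big(m_h(\mu)+m_h(\nu)\big)\Big)+\gamma_h .
\end{align*}
\end{proposition}

\begin{proof}
(i) For the first bound we use the comparison plan of~\cite{BH17}. With the
measures from~\eqref{eq_bary} for the two triangulations,
$\int\sigma^X_x\otimes\sigma^Y_y\dv{\pi(x,y)}$ is nonnegative and has
marginals $\mu_h$ and $\nu_h$. Its cost is at most
$\dual{\pi}{c+\omega_h}$.

(ii) For the second bound set $\tphi=\rho_h*\rho_h*\phi$ and
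$\tpsi=\rho_h*\rho_h*\psi$. Averaging $G(x+e,y+e)\ge0$ with the even density
$\rho_h*\rho_h$ gives $\tphi(x)+\tpsi(y)\le c(x,y)+\gamma_h$. Integrating
against an optimal plan for $\mu_h$ and $\nu_h$ we find
\begin{equation}\label{eq_dualgap}
J(\mu,\nu)-J(\mu_h,\nu_h)\le\dual{\mu}{\phi-\cI_{X,h}\tphi}
+\dual{\nu}{\psi-\cI_{Y,h}\tpsi}+\gamma_h .
\end{equation}
We estimate the first term; the second is treated in the same way.

Let $S(x)$ be the mean of $|\delta_e^2\phi(x)|$ over $e\in B_h$, and let
$\overline S(x)$ be the mean of $S$ over $B_{2h}(x)$. Since $\rho_h$ and
$D^2\rho_h$ are even, with integrals one and zero,
\[
\rho_h*\phi-\phi=\frac12\int\rho_h(e)\,\delta_e^2\phi\dv{e},\qquad
D^2(\rho_h*\phi)=\frac12\int D^2\rho_h(e)\,\delta_e^2\phi\dv{e}.
\]
These functions are bounded by $C_dS$ and $C_dh^{-2}S$. After a second
convolution we obtain $|\tphi-\phi|\le C_d(S+\overline S)$, and
$|D^2\tphi|\le C_dh^{-2}\overline S(x)$ on all of $B_h(x)$. A Taylor expansion
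at $x$ and~\eqref{eq_bary} yield
$|\cI_{X,h}\tphi-\tphi|\le C_d\overline S$. As $S\le2Lh$, we have
$\dual{\mu}{\overline S}\le\dual{\mu}{S}+4Lh\,m_h(\mu)$. Altogether,
\begin{equation}\label{eq_S}
\dual{\mu}{|\phi-\cI_{X,h}\tphi|}\le C_d\big(\dual{\mu}{S}+Lh\,m_h(\mu)\big).
\end{equation}

(iii) Let $|e|\le h$ and $(x,y)\in\supp\pi$. From $G(x,y)=0\le G(x\pm e,y)$
we get
\[
\delta_e^2\phi(x)\le c(x+e,y)-2c(x,y)+c(x-e,y)\le2\omega_h(x,y).
\]
Using $|t|=2t^+-t$ and~\eqref{eq_parts} we conclude that
\[
\dual{\mu}{|\delta_e^2\phi|}\le4\dual{\pi}{\omega_h}+Lh\,m_h(\mu).
\]
The same bound holds for $\dual{\mu}{S}$, and the claim follows
from~\eqref{eq_dualgap} and~\eqref{eq_S}.
\end{proof}

For $c=c_p$ with $1\le p\le2$ we have
\begin{equation}\label{eq_omega}
\omega_h(x,y)\le\frac1p\Big(\big(|x-y|^2+4h^2\big)^{p/2}-|x-y|^p\Big)
\le2h^2\max\{|x-y|,h\}^{p-2}.
\end{equation}
Indeed, under $\sigma$ the displacement has mean $x-y$ and variance at most
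$4h^2$, so the first inequality is Jensen's. The second follows from
concavity of $t\mapsto t^{p/2}$ if $|x-y|\ge h$, and from its subadditivity
and $2^p\le2p$ otherwise.

The proposition restores the rate stated in~\cite{BH17} under mild
conditions, and it explains one of the experiments reported there.

\begin{remarks}
(i) If $c\in C^{1,\alpha}(\R^{2d})$, then $\omega_h$ and $\gamma_h$ are
$O(h^{1+\alpha})$. The error is of this order provided that
$m_h(\mu)+m_h(\nu)=O(h^\alpha)$. Bounded densities suffice as well. In that
case one repeats steps (ii) and (iii) with $\|f\|_{L^\infty}1_{B_R}\dv{x}$ as
a majorant of $\mu$, and similarly for $\nu$. This is possible because the
infima $\phi$ and $\psi$ satisfy
$\delta_e^2\phi,\delta_e^2\psi\le2\sup\omega_h$ everywhere.\\
(ii) In~\cite[Example~5.1]{BH17} the monotone map is optimal for all $p$ and
satisfies $|x-T(x)|=x(1-x)/3$ on $[0,1]$. By~\eqref{eq_omega} the error is
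$O(h^2)$ for $p=3/2$, although the plan touches the diagonal.
\end{remarks}

\subsection{The Monge cost}
The next lemma bounds difference quotients along transport segments. It
rests on McCann's estimate for the Jacobians of interpolating
maps~\cite{McC97}. We abbreviate $q(x,y)=\max\{f(x),g(y)\}$.

\begin{lemma}\label{la_path}
In the setting of Section~\ref{ssec_maps}, every $u\in BV(\R^d)$ satisfies
\[
\int_{\{x\ne y\}}\frac{|u(x)-u(y)|}{q(x,y)\,|x-y|}\dv{\pi(x,y)}\le V(u).
\]
\end{lemma}

\begin{proof}
Let $T_s=(1-s)\id+sT$ for $0<s<1$. Suppose that $T_s(x)=T_s(x')$ for
$x,x'\in E$ with displacements $z,z'$. Then $x-x'=s(z-z')$, and
\begin{align*}
0&\le p\,G(x,T(x'))+p\,G(x',T(x))\\
&=|sz+(1-s)z'|^p+|sz'+(1-s)z|^p-|z|^p-|z'|^p .
\end{align*}
Strict convexity forces $z=z'$ and thus $x=x'$. So $T_s$ is injective on
$E$. By~\eqref{eq_jac},
\[
\det DT_s=\prod_{i=1}^d(1-s+s\lambda_i)\ge(\det DT)^s
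\ge\min\{1,\det DT\}=\frac{f(x)}{q(x,T(x))}.
\]
For smooth $u$ the integral in the lemma is therefore at most
\[
\int_0^1\int_E|\nabla u(T_s(x))|\det DT_s(x)\dv{x}\dv{s}
\le\|\nabla u\|_{L^1(\R^d)},
\]
where we used~\eqref{eq_area}. In general we apply this to mollifications of
$u$. They converge almost everywhere and both marginals have densities, so
Fatou's lemma completes the proof.
\end{proof}

If one triangulation is used for both marginals, their common mass cancels
in the continuous and in the discrete Monge problem. The lemma shows that
the remaining mass rarely moves a short distance.

\begin{proposition}\label{prop_monge}
Assume that $\cI_{X,h}=\cI_{Y,h}=\cI_h$. For arbitrary marginals we have
\[
\big|J_1(\mu_h,\nu_h)-J_1(\mu,\nu)\big|\le C_d\,h\,m_h(\mu-\nu).
\]
In particular, the error is at most $C_dh^2V(F)$ if $\mu-\nu$ has a density
$F\in BV(\R^d)$.
\end{proposition}

\begin{proof}
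(i) Let $F\in BV(\R^d)\setminus\{0\}$ have compact support and integral
zero. We take its positive and negative parts $F^\pm$ as marginal densities.
By homogeneity, Lemma~\ref{la_path} and, as $\gamma_h=0$,
Proposition~\ref{prop_loc} apply regardless of their common mass. Let $\pi_p$
be optimal for $c_p$ with $1<p\le2$. For $\pi_p$-almost every $(x,y)$ we have
$F(x)>0>F(y)$, hence $x\ne y$ and
\[
|F(x)-F(y)|\ge\max\{F^+(x),F^-(y)\}.
\]
Lemma~\ref{la_path} with $u=F$ gives $\int|x-y|^{-1}\dv{\pi_p}\le V(F)$. Along
a sequence $p\to1$ the plans converge weakly to a plan $\pi$. It is optimal
for $c_1$ because the costs converge uniformly on the supports. By lower
semicontinuity,
\begin{equation}\label{eq_neg}
\int\frac{\dv{\pi(x,y)}}{|x-y|}\le V(F).
\end{equation}
Thus $\dual{\pi}{\omega_h}\le2h^2V(F)$ by~\eqref{eq_omega}. Since $L=1$ and
$V(F^\pm)\le V(F)$, Proposition~\ref{prop_loc} yields
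\begin{equation}\label{eq_bv}
\big|\,\|\cI_h^*F\|_*-\|F\|_*\big|\le C_dh^2V(F).
\end{equation}

(ii) Let $\vrho=\mu-\nu$ and $m=m_h(\vrho)$, and split $\vrho=F+\eta$ with
$F=\rho_h*\vrho$. From
$\nabla F=\int\nabla\rho_h(e)(\tau_{-e}\vrho-\vrho)\dv{e}$ we get
$V(F)\le C_dm/h$. Moreover, $\|\eta\|_\cM\le m$, and $\|\eta\|_*\le hm$
by~\eqref{eq_moll}. As $|\cI_hv-v|\le h\Lip(v)$, it follows that
$\|\cI_h^*\eta\|_*\le2hm$. The triangle inequality and~\eqref{eq_bv} give
\[
\big|\,\|\cI_h^*\vrho\|_*-\|\vrho\|_*\big|\le C_dh^2V(F)+3hm\le C_dhm,
\]
which is the assertion.
\end{proof}

The estimate covers the whole range between first and second order.

\begin{remarks}
(i) The error is $O(h)$ for arbitrary measures, $o(h)$ for integrable
densities, and $O(h^{1+\beta})$ if $\mu-\nu$ has a $\beta$-H\"older density on
$\R^d$, $0<\beta\le1$.\\
(ii) By the Cauchy--Schwarz inequality, \eqref{eq_neg} implies
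$\|F^+\|_{L^1}^2\le\|F\|_*V(F)$. In this sense~\eqref{eq_neg} is related to the
uncertainty principles of~\cite{SS19,CF20}, which bound $\|F\|_*$ from below
in terms of the size of the nodal set of $F$.
\end{remarks}

\subsection{Subquadratic costs}
For $p>1$ the common mass does not cancel. We show that short displacements
are nevertheless rare wherever the {\em relative difference}
\[
\theta=\frac{|f-g|}{f+g}
\]
is not small. The first two steps of the proof are a version with remainder
of the five gradients inequality of~\cite{DMSV16}. We refer
to~\cite{Cai22,DMR23} for that inequality with general costs and for its
derivation from difference quotients, and to~\cite{ST24} for the use of the
remainder with quadratic cost. The conclusion is analogous to estimates for
the critical sets of solutions of the $p$-Laplace equation in~\cite{DS04}.

\begin{lemma}\label{la_short}
In the setting of Section~\ref{ssec_maps}, assume that $V=V(f)+V(g)$ is
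finite. For all $t>0$ we then have
\[
\int_{\{|x-y|<t\}}\theta(x)^2\dv{\pi(x,y)}\le\frac{36d^2}{p-1}\,Vt .
\]
\end{lemma}

\begin{proof}
(i) For a unit vector $e$ and $r>0$ set $v=(\tau_{re}\phi-\phi)/r$ and
$w=(\psi-\tau_{re}\psi)/r$. Since the cost depends only on $x-y$, we have on
$\supp\pi$ that
\begin{align*}
w(y)-v(x)&=G(x+re,y+re)/r\ge0,\\
v(x-re)-w(y-re)&=G(x-re,y-re)/r\ge0 .
\end{align*}
Let $\beta$ be the projection of $\R$ onto $[-t^{p-1},t^{p-1}]$. Adding the
nonnegative quantity $\beta(v(x-re))-\beta(w(y-re))$ to the integrand gives
\begin{equation}\label{eq_five}
\begin{split}
&\int\big[\beta(w(y))-\beta(v(x))\big]\dv{\pi}\\
&\qquad\le\dual{\nu-\tau_{re}\nu}{\beta(w)}-\dual{\mu-\tau_{re}\mu}{\beta(v)}
\le t^{p-1}rV .
\end{split}
\end{equation}
The integrand on the left is nonnegative. If $x\in E$, $y=T(x)$, and
$|x-y|<t$, then $v(x)\to\partial_e\phi(x)$ as $r\to0$, and
$|\partial_e\phi(x)|<t^{p-1}$. For small $r$ the integrand therefore equals
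the minimum of $G(x+re,y+re)/r$ and $t^{p-1}-v(x)$, and the latter number has
a positive limit. Dividing~\eqref{eq_five} by $r$ and using Fatou's lemma we
obtain
\begin{equation}\label{eq_fatou}
\int_{\{0<|x-y|<t\}}\liminf_{r\to0}\frac{G(x+re,y+re)}{r^2}\dv{\pi}
\le t^{p-1}V .
\end{equation}

(ii) Let $x\in E$, $y=T(x)$, and $e'=Q^{-1}Ae$. In the difference below
$\psi$ drops out, and the first-order terms in the expansions of $c$ and
$\phi$ cancel. Hence
\begin{align*}
G(x+re,y+re)&\ge G(x+re,y+re)-G(x+re',y+re)\\
&=\frac{r^2}{2}\big(e'\cdot He'-e\cdot He-(e'-e)\cdot A(e'-e)\big)+o(r^2)\\
&=\frac{r^2}{2}\,e\cdot\big(Q+AQ^{-1}A-2A\big)e+o(r^2).
\end{align*}
With $U=A^{-1/2}QA^{-1/2}$ the last matrix is
$A^{1/2}(U+U^{-1}-2I)A^{1/2}$, and its middle factor is positive
semidefinite. Set $a=|f(x)-g(y)|/q(x,y)$. Using
$\lambda+\lambda^{-1}-2\ge(\log\lambda)^2$ and~\eqref{eq_jac} we find
\[
\tr(U+U^{-1}-2I)\ge\sum_{i=1}^d(\log\lambda_i)^2
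\ge\frac1d\Big(\log\frac{f(x)}{g(y)}\Big)^2\ge\frac{a^2}{d}.
\]
Moreover, $A\ge(p-1)t^{p-2}I$ if $|x-y|<t$. Summing~\eqref{eq_fatou} over an
orthonormal basis thus gives
\begin{equation}\label{eq_a}
\int_{\{0<|x-y|<t\}}a^2\dv{\pi}\le\frac{2d^2}{p-1}\,Vt .
\end{equation}

(iii) Set $b=|g(x)-g(y)|/q(x,y)$. Lemma~\ref{la_path} with $u=g$ shows that
the integral of $b$ over $\{0<|x-y|<t\}$ is at most $Vt$. If
$f(x)\ge q(x,y)/2$, then $\theta(x)\le2(a+b)$ by the triangle inequality.
Otherwise $a>1/2$, and the same bound holds because $\theta\le1$.
Distinguishing the cases $b\le a$ and $b>a$ we get
$\theta(x)^2\le16a^2+4b$. The diagonal does not contribute
by~\eqref{eq_diag}, so the claim follows from~\eqref{eq_a}.
\end{proof}

\begin{proposition}\label{prop_sub}
Let $1<p<2$, and let $\mu$ and $\nu$ have densities $f,g\in BV(\R^d)$. Assume
that for some $\kappa\ge0$ and $C_\theta>0$ we have
\begin{equation}\label{eq_margin}
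\mu(\{\theta\le s\})\le C_\theta s^\kappa\quad\text{for all }0<s\le1,
\end{equation}
and set $r=p+\kappa/(\kappa+2)$. Then
\[
\big|J_p(\mu_h,\nu_h)-J_p(\mu,\nu)\big|\le C
\begin{cases}
h^{r}&\text{if }r<2,\\
h^2(1+|\log h|)&\text{if }r=2,\\
h^2&\text{if }r>2,
\end{cases}
\]
where $C$ depends only on $d$, $p$, $R$, $\kappa$, $C_\theta$, and a bound for
$V(f)+V(g)$.
\end{proposition}

\begin{proof}
For $0<t\le1$ we take $s=t^{1/(\kappa+2)}$. Lemma~\ref{la_short}
and~\eqref{eq_margin} give
\[
\pi(\{|x-y|<t\})\le C_\theta s^\kappa+Cts^{-2}\le Ct^{r-p}.
\]
With~\eqref{eq_omega} it follows that
\begin{align*}
\dual{\pi}{\omega_h}
&\le2h^2\Big(1+(2-p)\int_h^1t^{p-3}\,\pi(\{|x-y|<t\})\dv{t}\Big)\\
&\le Ch^2\Big(1+\int_h^1t^{r-3}\dv{t}\Big).
\end{align*}
The remaining terms in Proposition~\ref{prop_loc} are $O(h^2)$.
\end{proof}

Condition~\eqref{eq_margin} can be checked without solving the transport
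problem.

\begin{remark}
For $\kappa=0$ the condition always holds and the order is $h^p$. Every
$\kappa>0$ improves on this. If $\theta$ is bounded from below by a positive
constant $\mu$-almost everywhere, then all $\kappa$ are admissible and the
convergence is quadratic for every $p\in(1,2)$. This applies to the uniform
distributions on any two Lipschitz domains of different volume, however they
overlap.
\end{remark}

\section{Adapted Displacement Strategy}\label{sec_off}
We now construct a linear program that needs no separation of the
densities. Let
\[
c(x,y)=\ell(x-y),\qquad \ell=\ell_+-\ell_-,
\]
with convex functions $\ell_\pm:\R^d\to\R$. This includes $c_p$ for all
$p\ge1$ and all norms. After modifying $\ell_\pm$ outside a large ball,
translating, and rescaling, we may assume that
\begin{equation}\label{eq_norm}
X,Y\subset[0,1/8]^d,\qquad\Lip(\ell_\pm)\le1 .
\end{equation}

The admissible displacements are the images of a uniform grid under the
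proximal map $\prox=(\id+\partial\ell_+)^{-1}$. This uses Minty's
parametrization~\cite{Min62} in the way nearest-point projections are used to
approximate convex bodies by polytopes~\cite{BI75}. Recall that $\prox$ and
$\id-\prox$ are $1$-Lipschitz and that
$w-\prox(w)\in\partial\ell_+(\prox(w))\subset B_1$.

\begin{lemma}\label{la_Z}
For $0<\eta\le1/(8\sqrt d)$ the set
$Z=\prox(\eta\Z^d)\cap[-1/4,1/4]^d$ has at most $C_d\eta^{-d}$ elements. Every
$z\in X-Y$ is a convex combination $z=\sum_{k=0}^d\alpha_kz^k$ of points
$z^k\in Z$ with
\[
|z^k-z|\le\sqrt d\,\eta,\qquad
\sum_{k=0}^d\alpha_k\ell(z^k)\le\ell(z)+d\eta^2 .
\]
\end{lemma}

\begin{proof}
Only grid points in $[-5/4,5/4]^d$ contribute to $Z$, which gives the bound
on its size. Triangulate $\R^d$ with vertices $\eta\Z^d$ by subdividing the
grid cubes, and let $\Pi$ be the piecewise affine interpolant of $\prox$. Then
$|w-\Pi(w)|\le1$ for all $w$. By Brouwer's theorem, $w\mapsto z+w-\Pi(w)$ has
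a fixed point in $B_1(z)$. Hence $z=\sum_k\alpha_kz^k$ with
$z^k=\prox(w^k)$, where $w^0,\dots,w^d$ are the vertices of one simplex.

The points $z^k$ have mutual distances at most $\sqrt d\,\eta\le1/8$. They are
therefore within this distance of $z$ and belong to $Z$. The subgradients
$\xi^k=w^k-z^k$ also have mutual distances at most $\sqrt d\,\eta$. Since
$\sum_k\alpha_k(z^k-z)=0$, we obtain
\[
\sum_k\alpha_k\ell_+(z^k)-\ell_+(z)
\le\sum_k\alpha_k(\xi^k-\xi^0)\cdot(z^k-z)\le d\eta^2 .
\]
Jensen's inequality for $\ell_-$ completes the proof.
\end{proof}

Replacing a displacement $z$ by the mixture of the $z^k$ changes the
marginals of a plan. We avoid this by smearing out the endpoints with a
kernel $K$. The next lemma shows that one fixed kernel can always be cut into
positive pieces which, after the required shifts, add up to $K$ again. We use
the Fourier transform
$\widehat v(\xi)=\int v(x)\exp(-2\pi\mathrm{i}\,x\cdot\xi)\dv{x}$ and the
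weight $W(x)=(1+|x|)^{-d-3}$. Let $\cB$ be the space of real continuous
functions $v$ on $\R^d$ with $v/W$ bounded and
$\supp\widehat v\subset B_1$.

\begin{lemma}\label{la_K}
There exist an even probability density $K\in\cB$ and $\veps\in(0,1/8]$,
depending only on $d$, with the following property. If
$\sum_{k=0}^d\alpha_k\zeta^k=0$ is a convex combination of vectors
$\zeta^k\in B_\veps$, then there are probability densities $K^k\in\cB$ with
\[
\sum_{k=0}^d\alpha_kK^k=K=\sum_{k=0}^d\alpha_k\,\tau_{\zeta^k}K^k .
\]
\end{lemma}

\begin{proof}
(i) Let $\Theta$ be the square of the Fourier transform of a nonzero, real,
even, smooth function supported in $B_{1/2}$. Then $\Theta\ge0$ is an even
Schwartz function with $\supp\widehat\Theta\subset B_1$. Let $K$ be the
multiple of $\Theta*W$ with integral one. The inequalities
\[
W(x)W(s)\le W(x-s)\le W(x)/W(s)
\]
show that $K/W$ lies between two positive constants. Hence $K\in\cB$, and
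$\cB$ is a Banach space with the norm $\|v\|=\sup|v|/K$.

Choose a Schwartz function $\Lambda$ with $\widehat\Lambda=1$ on $B_1$. Every
$v\in\cB$ satisfies $v=\Lambda*v$. It is thus smooth, and for $|e|\le1$ we have
\[
\|\tau_ev-v\|\le C_d\|v\|\int\frac{|\Lambda(s+e)-\Lambda(s)|}{W(s)}\dv{s}
\le C_d|e|\,\|v\| .
\]
We fix $\veps\le1/8$ such that $\|\tau_e-I\|\le1/5$ in the operator norm for
$|e|\le\veps$.

(ii) The operators $A_k=\int_0^1\tau_{s\zeta^k}\dv{s}$ on $\cB$ satisfy
$\|A_k-I\|\le1/5$. By the Neumann series $\|A_k^{-1}-I\|\le1/4$. In turn,
$\overline A=\sum_k\alpha_kA_k^{-1}$ is invertible with
$\|\overline A^{-1}-I\|\le1/3$. Define
\[
K^k=A_k^{-1}\overline A^{-1}K .
\]
Then $\sum_k\alpha_kK^k=K$ and
$\|K^k-K\|\le\frac54\cdot\frac43-1=\frac23$, so that $K^k\ge K/3>0$. All
operators involved preserve integrals, hence $\int K^k\dv{x}=1$. Finally,
\[
\tau_{\zeta^k}K^k-K^k=\zeta^k\cdot\nabla A_kK^k
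=\zeta^k\cdot\nabla\overline A^{-1}K .
\]
The sum of these functions with weights $\alpha_k$ vanishes.
\end{proof}

Let $h=1/n$ for an integer $n\ge1$ and $K_h=h^{-d}K(\cdot/h)$. Let $\cP_n$ be
the space of real $1$-periodic trigonometric polynomials of degree at most $n$
in each variable. Its dimension is $M=(2n+1)^d$. Let $x_1,\dots,x_M$ be the
points of the grid $(2n+1)^{-1}\{0,\dots,2n\}^d$. Let $z_1,\dots,z_N$ be the
elements of the set $Z$ of Lemma~\ref{la_Z} for $\eta=\veps h/\sqrt d$, so that
$N\le C_dh^{-d}$. With $\pi_h^{ij}$ denoting the mass sent from $x_i$ to
$x_i-z_j$, we consider
\[
(\tP_h)\quad\left\{\begin{array}{l}
\text{Minimize } \sum_{i=1}^M\sum_{j=1}^N\ell(z_j)\,\pi_h^{ij}\\[1.5mm]
\text{subject to $\pi_h\ge0$ and, for all $u,v\in\cP_n$,}\\[1.5mm]
\sum_{i,j}\pi_h^{ij}u(x_i)=\dual{\mu}{K_h*u},\quad
\sum_{i,j}\pi_h^{ij}v(x_i-z_j)=\dual{\nu}{K_h*v}.
\end{array}\right.
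\]
This linear program has $MN$ unknowns and $2M$ equality constraints. The
marginals enter only through their Fourier coefficients of degree at most~$n$.

\begin{proposition}\label{prop_off}
Assume~\eqref{eq_norm}. For arbitrary marginals $(\tP_h)$ has a solution, and
its optimal value $\tJ_h$ satisfies
\[
-C_d\,h\big(m_h(\mu)+m_h(\nu)\big)\le\tJ_h-J(\mu,\nu)\le h^2 .
\]
In particular, for densities $f,g\in BV(\R^d)$ we have
\[
\big|\tJ_h-J(\mu,\nu)\big|\le C_d\big(1+V(f)+V(g)\big)h^2 .
\]
\end{proposition}

\begin{proof}
The dual linear program maximizes
$D(u,v)=\dual{\mu}{K_h*u}+\dual{\nu}{K_h*v}$ among $u,v\in\cP_n$ with
\begin{equation}\label{eq_dualc}
u(x_i)+v(x_i-z_j)\le\ell(z_j)\quad\text{for all }i,j .
\end{equation}
We show that it is feasible and that its value obeys the two bounds. Linear
programming duality then gives all assertions.

(i) Let $\chi$ be the $1$-periodic function with $\chi(t)=t$ on $[-1/4,1/4]$
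and $\chi(t)=1/2-t$ on $[1/4,3/4]$, applied to vectors componentwise. The
function $\ell\circ\chi$ is periodic and $2$-Lipschitz, and it equals $\ell$ on
$Z$ and on $X-Y$. We apply the construction of Section~\ref{ssec_opt} to the
cost $\ell(\chi(x-y))$. It provides periodic $2$-Lipschitz functions $\phi$ and
$\psi$ with $\dual{\mu}{\phi}+\dual{\nu}{\psi}=J(\mu,\nu)$ and
\[
\phi(x)+\psi(x-z_j)\le\ell(z_j)\quad\text{for all }x\in\R^d\text{ and all }j .
\]
As $\widehat{K_h}$ is supported in $B_n$, the functions $u=K_h*\phi$ and
$v=K_h*\psi$ belong to $\cP_n$. They satisfy~\eqref{eq_dualc} because $K_h$ is
a probability density. Since $K$ has a finite second moment, \eqref{eq_moll}
with $k=K_h*K_h$ gives
\[
D(u,v)\ge J(\mu,\nu)-C_dh\big(m_h(\mu)+m_h(\nu)\big).
\]

(ii) Let $u,v\in\cP_n$ satisfy~\eqref{eq_dualc}, and let $x\in X$, $y\in Y$, and
$z=x-y$. Choose $\alpha_k$ and $z^k$ by Lemma~\ref{la_Z}. The vectors
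$\zeta^k=(z^k-z)/h$ meet the assumptions of Lemma~\ref{la_K}. Set
$K_h^k=h^{-d}K^k(\cdot/h)$. The periodization
$\overline K{}_h^k=\sum_{l\in\Z^d}\tau_lK_h^k$ is a nonnegative element of
$\cP_n$ with mean one.

The function $F_k=u+v(\cdot-z^k)\in\cP_n$ is at most $\ell(z^k)$ at the grid
points. Averaging over the grid integrates trigonometric polynomials of degree
at most $2n$ in each variable exactly. Therefore
\[
\int_{\R^d}K_h^k(s)F_k(x+s)\dv{s}
=\frac1M\sum_{i=1}^M\overline K{}_h^k(x_i-x)F_k(x_i)\le\ell(z^k).
\]
Since $x-z^k=y-h\zeta^k$, this reads
\[
\int K_h^k(s)\,u(x+s)\dv{s}+\int K_h^k(s+h\zeta^k)\,v(y+s)\dv{s}\le\ell(z^k).
\]
We multiply by $\alpha_k$ and sum over $k$. Both lemmas and the evenness of $K$
give
\[
K_h*u(x)+K_h*v(y)\le\ell(x-y)+\veps^2h^2 .
\]
Integration against an optimal plan yields $D(u,v)\le J(\mu,\nu)+h^2$.
\end{proof}

The higher order comes at the price of a less sparse constraint matrix.

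\begin{remark}
The first group of constraints in $(\tP_h)$ prescribes the row sums of $\pi_h$,
as in $(P_h)$. The second group is dense, so $(\tP_h)$ is not a network flow
problem. Proposition~\ref{prop_off} thus compares accuracy at equal orders of
unknowns and constraints, and makes no claim about computing times. Basic
solutions have at most $2M$ nonzero entries, and $\pi_h^{ij}=0$ whenever the
inequality~\eqref{eq_dualc} is strict for a dual solution. These are the
properties on which the active set method of~\cite{BH17} is built.
\end{remark}

\section{Optimality of the estimates}\label{sec_ex}
The following examples are evaluated analytically. The first one shows that
the terms $m_h(\mu)$ and $m_h(\nu)$ cannot be dropped from
Proposition~\ref{prop_loc}, and that~\cite[Proposition~3.1]{BH17} does not hold
for arbitrary marginals.

\begin{example}[Singular marginals]\label{ex_sing}
Divide $X=Y=[-1,1]$ into an odd number of intervals of length $h$, and let
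$\mu=\delta_0$ and $\nu=(\delta_{-1}+\delta_1)/2$. Then $\nu_h=\nu$ and
$\mu_h=(\delta_{-h/2}+\delta_{h/2})/2$. For the quadratic cost we obtain
\[
J_2(\mu,\nu)-J_2(\mu_h,\nu_h)=\frac12-\frac12\Big(1-\frac h2\Big)^2
=\frac h2-\frac{h^2}8 .
\]
\end{example}

For densities of bounded variation, no method that sees the marginals through
$O(h^{-d})$ fixed linear functionals can improve the order $h^2$ in
Propositions~\ref{prop_monge} and~\ref{prop_off}. This follows from the usual
argument with indistinguishable data.

\begin{example}[Linear information]
Let fewer than $n^d$ linear functionals on $L^1([0,1]^d)$ be given, and let
$h=1/n$. Fix a nonzero $b\in C_c^\infty((0,1)^d)$ with integral zero and
$\Lip(b)\le1$. Let $b_l(x)=b(x/h-l)$ for $l\in\{0,\dots,n-1\}^d$. All the
functionals vanish on some $F=\sum_la_lb_l$ with $\sum_l|a_l|=h^{1-d}$. We have
$V(F)=V(b)$ and $\|F\|_{L^1}\le h$. Testing with $h\sum_l\sign(a_l)b_l$ gives
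\[
\|F\|_*\ge h^2\|b\|_{L^2}^2 .
\]
Add the same constant to $F^+$ and $F^-$ on $[0,1]^d$ to obtain probability
densities $f$ and $g$. Their variations are bounded independently of $n$, and
the functionals do not distinguish the pairs $(f,g)$ and $(g,g)$. For one of
them the error in the Monge cost is at least $h^2\|b\|_{L^2}^2/2$.
\end{example}

For $1<p<2$, smoothness of the densities alone does not improve the order of
$(P_h)$. The gain of $(\tP_h)$ is therefore not an artefact of the analysis.

\begin{example}[Translations]
Let $1<p<2$ and $X=Y=[0,3]$ with nodes in $h\Z$, $h=2^{-k}$. Let $f$ be a smooth
density supported in $[0,1]$ and $g=f(\cdot-a)$ with $0<a<2$. By Jensen's
inequality $J_p(\mu,\nu)=a^p/p$. The piecewise affine interpolant $\ell_h$ of
$|z|^p/p$ on $h\Z$ is convex and even, and $\cI_h^*$ preserves barycentres.
Hence $J_p(\mu_h,\nu_h)\ge\ell_h(a)$. For $a=h/2$ the error is at least
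$(2^{-1}-2^{-p})h^p/p$. For $a=4/3$, which has distance $h/3$ from $h\Z$, the
error is at least a constant times $h^2$, although the supports are disjoint.
\end{example}

The last example shows that the intermediate exponents of
Proposition~\ref{prop_sub} are sharp within the class of data admitted there.
We do not know whether the logarithm is needed for $r=2$.

\begin{example}[Nearly equal densities]
Let $1<p<2$ and $\kappa\ge0$ with $r=p+\kappa/(\kappa+2)<2$. On $X=Y=[0,1]$
take the uniform mesh with small $h=1/n$, and set
\[
k=\big\lfloor\tfrac12h^{-1/(\kappa+2)}\big\rfloor,\qquad a=2k^2h\le\tfrac12 .
\]
The point $a$ is a node and is comparable to $h^{r-p}$. On $[0,a]$ let $w\ge0$
consist of $k$ hat functions of width $2kh$ and height $h/2$. On $[a,1]$ let it
be one hat function with slopes $\pm1/2$. Take $f=1+w'$ and $g=1$, so that the
optimal map is $T=\id+w$.

We have $V(f)\le6$ and $V(g)=2$. Moreover, $\theta\ge1/(6k)$ on $[0,a]$ and
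$\theta\ge1/5$ on $[a,1]$. Since $\mu([0,a])=a\le2k^{-\kappa}$,
condition~\eqref{eq_margin} holds with $C_\theta=2\cdot6^\kappa$.

Monotone plans are optimal, so the continuous and the discrete problem both
split at $a$. On $[a,1]$ the error is $O(h^2)$ by Proposition~\ref{prop_sub},
applied to the normalized restrictions with a large value of $\kappa$. On
$[0,a]$ both plans satisfy
\[
\int(y-x)\dv{\pi}=\int_0^aw\dv{x}=\frac{ah}4 .
\]
The continuous displacements lie in $[0,h/2]$, while the discrete ones lie in
$h\Z$. The continuous cost on this part is thus at most $(h/2)^{p-1}ah/(4p)$,
and the discrete cost is at least $h^{p-1}ah/(4p)$. Consequently,
\[
J_p(\mu_h,\nu_h)-J_p(\mu,\nu)\ge\frac{1-2^{1-p}}{4p}\,ah^p-Ch^2,
\]
which is bounded from below by a positive multiple of $h^r$ for small $h$.
\end{example}

\end{document}
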